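\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear Robust Least Squares and\\ the Limits of Nonconvex-Submodular Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax problems with a smooth nonconvex outer problem and an NP-hard binary inner problem. When the outer problem is convex, any approximation ratio for the inner problem carries over to the minimax problem. We ask what remains of this principle without convexity.
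For Binary Robust Least Squares (BRLS) with a nonlinear residual, $O(\epsilon^{-2})$ convex-concave subproblems yield a point that is $\epsilon$-stationary against a noise distribution attaining a fraction $\alpha$ of the worst case. Here $\alpha=2/\pi$ for an arbitrary noise matrix, which is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and $\alpha=0.873$ in the submodular case.
For a general monotone submodular inner problem on $n$ elements with a cardinality constraint, the principle fails. The ratio $1-1/e$ of the convex case drops to $n^{-\Theta(1)}$: for an absolute constant $c>0$, every randomized algorithm needs more than $2^{n^c}$ function and gradient evaluations to reach the ratio $n^{-c}$. This lower bound is unconditional. It applies even to finding a point whose worst-case value is within a factor $n^c$ of the value of the worst stationary point.
\end{abstract}

\section{Introduction}\label{sec:intro}
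Robust estimation and adversarial training often require fitting a nonlinear model while an adversary switches faults, label errors or edits on and off. In this paper, we consider the resulting binary minimax problem
\begin{equation}\label{eq:BMM}
\min_{x\in\X}\ \varphi(x),\qquad \varphi(x):=\max_{y\in\Y}\Theta(x,y), \tag{BMM}
\end{equation}
where $\X\subseteq\R^m$ is closed and convex, $\Y\subseteq\{0,1\}^n$, and $\Theta\ge0$. Each $\Theta(\cdot,y)$ is assumed to be $L$-Lipschitz on $\X$ with an $\ell$-Lipschitz gradient. It need not be convex. Two models motivate the work.

\paragraph{1. Nonlinear binary robust least squares.}
Zhou and Chen \cite{ZC} introduced the problem
\begin{equation}\label{eq:BRLS}
\min_{x\in\X}\max_{y\in\{0,1\}^n}\ \tfrac12\|F(x)-Cy\|^2 , \tag{BRLS}
\end{equation}
with $F:\R^m\to\R^r$ and $C\in\R^{r\times n}$. They call $C$ \emph{acute} if its columns have pairwise nonnegative inner products, and \emph{obtuse} if these are nonpositive. The inner problem is supermodular in the first case and submodular in the second.

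\paragraph{2. A submodular adversary with a budget.}
Identify $y$ with its support $S$. If at most $k$ components may be corrupted, we obtain
\begin{equation}\label{eq:SMM}
\min_{x\in\X}\max_{|S|\le k}\ \Theta(x,S), \tag{SMM}
\end{equation}
where each $\Theta(x,\cdot)$ is monotone and submodular. Adibi, Mokhtari and Hassani \cite{AMH} showed that the optimal approximation ratio is $1-1/e$ when $\Theta$ is convex in $x$. Nonconvex instances arise in attacks on text classifiers \cite{Lei}.

\vspace{0.3cm}
Without convexity, the outer player can only be asked for stationarity. Since the inner problem is NP-hard, the adversary can only be asked for an approximate best response. The following definition combines the two requirements.

\begin{definition}\label{def:stat}
Let $x\in\X$ and let $\mu$ be a probability distribution on $\Y$. The pair $(x,\mu)$ is $(\alpha,\epsilon)$-stationary if
\begin{align}
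\E_{y\sim\mu}\Theta(x,y)&\ \ge\ \alpha\varphi(x)-\epsilon, \label{eq:S1}\\
\operatorname{dist}\big(\mathbf 0,\ \E_{y\sim\mu}\nabla_x\Theta(x,y)+N_\X(x)\big)&\ \le\ \epsilon. \label{eq:S2}
\end{align}
\end{definition}

For $\alpha=1$ and $\epsilon=0$, this is Clarke stationarity of $\varphi$. For convex problems on a compact set, it implies the usual bound $\alpha\varphi(x)\le\min\varphi+O(\epsilon)$, and any $\alpha$-approximation algorithm for the inner problem can be used to achieve it (Proposition~\ref{prop:convex}).

The difficulty in the nonconvex case is that the gradients supplied by an approximation algorithm need not be gradients of any single function. Each set that the algorithm returns can lose value along a path while $\varphi$ makes no progress. Our algorithms avoid this by using roundings whose expected gradient does come from a potential. Our lower bound shows that for general submodular functions no method can avoid it.

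Robust linear least squares goes back to \cite{EL}. For nonlinear $F$, Chen and Kelley \cite{CK} treat matrices $C$ with orthogonal columns, and Zhou and Chen \cite{ZC} treat acute matrices. In both cases the inner problem is solved exactly. For obtuse and general $C$, the ratios $1/3$ and $2/\pi-o(1)$ are obtained in \cite{ZC} for affine $F$, and the nonlinear cases are left open. Gradient descent with an inexact maximization oracle is analyzed in \cite{JNJ}, but that analysis needs additive error $O(\epsilon^2)$, which a constant-factor approximation does not provide. The methods of \cite{Fiez,Keswani} restrict the adversary to smooth or local search algorithms and do not compare it with the true worst case. The lower bounds of \cite{BCCH,DSZ} concern points that are first-order stationary for both players of a general continuous game. In \cite{Farzin}, submodularity is on the side of the minimizing player.

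Two ideas come from mechanism design. Optimizing directly over the output of a rounding is due to Dughmi, Roughgarden and Yan \cite{DRY}. Compounding a small hidden gain along nested random sets is due to Dughmi and Vondr\'ak \cite{DV}, who used it to rule out truthful mechanisms. Their argument relies on truthfulness. Ours must handle arbitrary algorithms, which can learn a hidden set at one point $x$ and then use it at another.

The main contributions of this paper are the following.
\begin{enumerate}
\item We settle the two nonlinear cases left open in \cite{ZC}. For \ref{eq:BRLS}, an $(\alpha,\epsilon)$-stationary pair is found with $O(\epsilon^{-2})$ convex-concave subproblems, where $\alpha=2/\pi$ for general $C$ and $\alpha=0.873$ for obtuse $C$ (Theorem~\ref{thm:brls}). Under standard complexity assumptions, the first ratio is optimal and the second is within $0.006$ of optimal.
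\item We prove that \ref{eq:SMM} admits no constant ratio, and not even the ratio $n^{-c}$ (Theorem~\ref{thm:lower}). We construct smooth instances on which every stationary point has value below a threshold $\eta$. Yet every algorithm making at most $2^{n^c}$ evaluations returns, with high probability, a point of value above $n^c\eta$.
\item We show that the ratio $1/\lceil\sqrt n\,\rceil$ is attainable for \ref{eq:SMM}, so the optimal ratio is $n^{-\Theta(1)}$. For coverage functions, the ratio $1-1/e$ survives the loss of convexity (Proposition~\ref{prop:budget}).
\end{enumerate}

Section~\ref{sec:rounding} relates Definition~\ref{def:stat} to approximate minimax points and gives the general algorithm. Section~\ref{sec:brls} applies it to \ref{eq:BRLS}. Section~\ref{sec:smm} studies \ref{eq:SMM} and proves the lower bound. Section~\ref{sec:conclusion} concludes.

\section*{Notation}
We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $N_\X(x)$ for the normal cone. A set function $h$ is monotone if $h(S)\le h(S')$ whenever $S\subseteq S'$. It is submodular if $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')$ for all $S,S'$. An \emph{evaluation} at $(x,S)$ returns $\Theta(x,S)$ and $\nabla_x\Theta(x,S)$. In the lower bound, $S$ may be any subset of $[n]$, feasible or not.

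\section{Approximate Stationarity and Concave Roundings}\label{sec:rounding}

\subsection{Connection with Approximate Minimax Points}
We first check that Definition~\ref{def:stat} is neither too weak nor too strong in the convex case.

\begin{proposition}\label{prop:convex}
Assume that $\X$ has diameter $D\in(0,\infty)$ and that each $\Theta(\cdot,y)$ is convex. Let $x_0\in\X$.
\begin{enumerate}
\item[(a)] Every $(\alpha,\epsilon)$-stationary pair satisfies $\alpha\varphi(x)\le\min_\X\varphi+(1+D)\epsilon$.
\item[(b)] Given an $\alpha$-approximation algorithm for the inner problem, such a pair can be found with $O(1+\varphi(x_0)(\epsilon^{-1}+L^2D\epsilon^{-3}))$ calls to it and as many convex minimizations.
\end{enumerate}
\end{proposition}

\begin{proof}
By convexity and \eqref{eq:S2}, we have $\E_\mu\Theta(x,y)\le\E_\mu\Theta(x',y)+\epsilon D\le\varphi(x')+\epsilon D$ for all $x'\in\X$. With \eqref{eq:S1}, this gives (a).

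For (b), let $x_\mu$ minimize $\E_\mu\Theta(x,y)+\frac{\epsilon}{2D}\|x-x_0\|^2$ over $\X$, and let $v(\mu)\in[0,\varphi(x_0)]$ be the minimum. Then $(x_\mu,\mu)$ satisfies \eqref{eq:S2}. Let $\hat y$ be the output of the approximation algorithm at $x_\mu$. If $\Theta(x_\mu,\hat y)\le\E_\mu\Theta(x_\mu,y)+\epsilon$, then \eqref{eq:S1} holds and we stop. Otherwise, put $\mu'=(1-s)\mu+s\delta_{\hat y}$ with $s=\min\{1,\epsilon^2/(4L^2D)\}$. Strong convexity gives
\[
v(\mu')\ge v(\mu)+\min_{d\ge0}\Big\{\frac{\epsilon d^2}{2D}+s\epsilon-2Lsd\Big\}\ge v(\mu)+\frac{s\epsilon}{2}.
\]
Starting from any point mass, the process therefore stops within the stated number of steps.
\end{proof}

\begin{remark}[The Nonconvex Case]\label{rem:meaning}
For \ref{eq:BRLS} on a compact set, replacing $F$ by its linearization at $x$ changes neither the values nor the gradients at $x$. By part (a), a stationary pair thus gives an approximate minimax point of its own Gauss--Newton model.

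More generally, let $V_\epsilon$ be the supremum of $\E_\mu\Theta(x,y)$ over all pairs satisfying \eqref{eq:S2}. It is at least the value of every stationary point of $\varphi$. Each $(\alpha,\epsilon)$-stationary pair satisfies
\begin{equation}\label{eq:weak}
\alpha\varphi(x)\le V_\epsilon+\epsilon .
\end{equation}
Our algorithms produce stationary pairs, and our lower bound excludes even the weaker guarantee \eqref{eq:weak}.
\end{remark}

\subsection{A Proximal Algorithm}
The next definition adapts the convex rounding schemes of \cite{DRY}. It allows a surplus that does not depend on $x$, which is needed in Section~\ref{sec:brls}.

\begin{definition}\label{def:round}
A \emph{concave rounding with ratio $\alpha$} consists of a compact convex set $\M$, distributions $(\mu_w)_{w\in\M}$ on $\Y$, and a continuous function $G:\X\times\M\to\R$, concave in $w$, such that
\begin{enumerate}
\item[(i)] $\E_{\mu_w}\Theta(x,y)-G(x,w)$ is nonnegative and independent of $x$;
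\item[(ii)] $\Psi(x):=\max_{w\in\M}G(x,w)\ge\alpha\varphi(x)$ for all $x\in\X$.
\end{enumerate}
\end{definition}

By (i), $\nabla_xG(x,w)=\E_{\mu_w}\nabla_x\Theta(x,y)$. Hence $G(\cdot,w)+\ell\|\cdot-x_t\|^2$ is $\ell$-strongly convex, and the saddle points in Algorithm~\ref{alg:prox} exist. The algorithm is the standard proximal point method for weakly convex-concave problems \cite{Rafique}, applied to $G$.

\begin{algorithm}[h]
\caption{Proximal Algorithm with a Concave Rounding}\label{alg:prox}
\begin{algorithmic}[1]
\REQUIRE $(\M,(\mu_w),G)$, $x_0\in\X$, $\epsilon$.
\FOR{$t=0,1,\dots$}
\STATE $(x_{t+1},w_t)\leftarrow$ a saddle point of $\min_{x\in\X}\max_{w\in\M}\ G(x,w)+\ell\|x-x_t\|^2$;
\IF{$2\ell\|x_{t+1}-x_t\|\le\epsilon$}
\RETURN $(x_{t+1},\mu_{w_t})$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prox}
Given a concave rounding with ratio $\alpha$, Algorithm~\ref{alg:prox} returns an $(\alpha,\epsilon)$-stationary pair within $1+4\ell\varphi(x_0)/\epsilon^2$ iterations.
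\end{lemma}

\begin{proof}
The point $x_{t+1}$ minimizes $\Psi+\ell\|\cdot-x_t\|^2$. Thus each iteration but the last decreases $\Psi$ by more than $\epsilon^2/(4\ell)$. Since $0\le\Psi\le\varphi$, the iteration bound follows. The saddle point conditions give
\[
\E_{\mu_{w_t}}\Theta(x_{t+1},y)\ge G(x_{t+1},w_t)=\Psi(x_{t+1})\ge\alpha\varphi(x_{t+1})
\]
and $2\ell(x_t-x_{t+1})\in\nabla_xG(x_{t+1},w_t)+N_\X(x_{t+1})$. At termination these imply \eqref{eq:S1} and \eqref{eq:S2}.
\end{proof}

\begin{remark}[Inexact Subproblems]
Suppose that Step 2 returns $(x,w)$ with duality gap $\delta$. Then the decrease of $\Psi$ and the identity $G(x,w)=\Psi(x)$ hold up to $\delta$. One projected gradient step on the subproblem with $w$ fixed moves $x$ by $O(\sqrt{\delta/\ell})$ and leaves a normal cone residual of $O(\sqrt{\ell\delta})$. So it suffices to stop at $\epsilon/2$ and to take $\delta$ inverse polynomial in $L$, $\ell$, $1/\ell$ and $1/\epsilon$.
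\end{remark}

\section{Nonlinear \ref{eq:BRLS}}\label{sec:brls}
Put $s=\mathbf 1-2y\in\{\pm1\}^n$, $g(x)=F(x)-\frac12C\mathbf 1$ and $B=\frac12C$. Then
\begin{equation}\label{eq:expand}
\Theta(x,y)=\tfrac12\|g(x)\|^2+g(x)^\top Bs+\tfrac12\|Bs\|^2 .
\end{equation}
The variable $x$ interacts only with the mean of $s$. We therefore need a rounding whose mean is \emph{exactly} linear in the relaxed variables, while an inequality suffices for its second moments. Let $\M$ be the set of pairs $(b,Z)\in\R^n\times\R^{n\times n}$ with
\[
Z\succeq bb^\top,\qquad Z_{ii}=1,\qquad |b_i+b_j|\le1+Z_{ij},\qquad |b_i-b_j|\le 1-Z_{ij}.
\]
For the obtuse case we use the linear-bias rounding of Austrin, Benabbas and Georgiou, which refines that of \cite{RT}. Its analysis is computer-assisted.

\begin{theorem}[\cite{ABG}, Section 4]\label{thm:ABG}
For $(b,Z)\in\M$, Gaussian threshold rounding produces $s\in\{\pm1\}^n$ with $\E s=0.86451\,b$ and $\Pr[s_i\ne s_j]\ge0.8736\,(1-Z_{ij})/2$ for all $i,j$.
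\end{theorem}

\begin{lemma}\label{lem:moments}
For each $(b,Z)\in\M$, there is an efficiently samplable distribution of $s\in\{\pm1\}^n$ with
\[
\E s=ub,\qquad \E\|Bs\|^2\ge\kappa\ip{B^\top B}{Z},
\]
where $(u,\kappa)$ equals $(2/\pi,2/\pi)$ for general $C$, $(0.86451,0.8736)$ for obtuse $C$, and $(1,1)$ for acute $C$.
\end{lemma}

\begin{proof}
\textbf{General $C$.} We use a biased form of the projection argument of Rietz \cite{Rietz}; see also \cite{Nesterov}. Let $\nu=\sqrt{2/\pi}$, and let $\gamma$ be a standard normal variable with density $\phi$. The function $\operatorname{sign}(\gamma+t)$ has mean $M(t)=2\int_0^t\phi$, and $\E[\gamma\operatorname{sign}(\gamma+t)]=2\phi(t)$. The even function $M^2+4\phi^2$ has derivative $4\phi(t)(M(t)-2t\phi(t))\ge0$ for $t\ge0$. Hence $M^2+4\phi^2\ge\nu^2$ everywhere.

Let $\zeta\sim N(\mathbf 0,\Sigma)$ with $\Sigma=Z-bb^\top$. Choose $t_i$ with $M(t_i)=\nu b_i$, so that $2\phi(t_i)\ge\nu\sqrt{\Sigma_{ii}}$. A suitable convex combination of $\operatorname{sign}(\zeta_i/\sqrt{\Sigma_{ii}}+t_i)$ and the constant $\nu b_i$ is then a function $f_i(\zeta_i)\in[-1,1]$ with
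\[
\E f_i(\zeta_i)=\nu b_i,\qquad \E[\zeta_if_i(\zeta_i)]=\nu\Sigma_{ii}.
\]
If $\Sigma_{ii}=0$, take the constant. Given $\zeta$, draw $s_i\in\{\pm1\}$ with mean $f_i(\zeta_i)$. Gaussian conditioning gives $\E[s_i\zeta_j]=\nu\Sigma_{ij}$. Thus $s-\nu(b+\zeta)$ has mean zero and is uncorrelated with $\zeta$, and so $\E ss^\top\succeq\nu^2Z$. Finally, multiply $s$ by an independent sign with mean $\nu$. This keeps the second moments and changes the mean to $\nu^2b$.

\textbf{Obtuse and acute $C$.} With $\Gamma=B^\top B$, we have
\[
\E\|Bs\|^2=\|B\mathbf 1\|^2-4\sum_{i<j}\Gamma_{ij}\Pr[s_i\ne s_j],\qquad
\ip{\Gamma}{Z}=\|B\mathbf 1\|^2-4\sum_{i<j}\Gamma_{ij}\frac{1-Z_{ij}}2 .
\]
The obtuse case now follows from Theorem~\ref{thm:ABG}. In the acute case, take $s_i=\operatorname{sign}(b_i-\tau)$ with $\tau$ uniform on $[-1,1]$. Then $\E s=b$ and $\Pr[s_i\ne s_j]=|b_i-b_j|/2\le(1-Z_{ij})/2$.
\end{proof}

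\begin{theorem}\label{thm:brls}
For \ref{eq:BRLS} with a nonlinear residual $F$, Algorithm~\ref{alg:prox} finds an $(\alpha,\epsilon)$-stationary pair within $1+4\ell\varphi(x_0)/\epsilon^2$ iterations, where $\alpha=2/\pi$ for general $C$, $\alpha=0.873$ for obtuse $C$, and $\alpha=1$ for acute $C$. The maximization over $w$ in each subproblem is a semidefinite program of polynomial size.
\end{theorem}

\begin{proof}
For $w=(b,Z)$, let $\mu_w$ be given by Lemma~\ref{lem:moments}, and put
\[
G(x,w)=\tfrac12\|g(x)\|^2+u\,g(x)^\top Bb+\tfrac\kappa2\ip{B^\top B}{Z}.
\]
This function is affine in $w$, and Definition~\ref{def:round}(i) follows from \eqref{eq:expand}. For (ii), let $s$ be a worst case at $x$, and take $w=(s,ss^\top)$ and $z=Bs$. Then
\[
2\big(G(x,w)-\alpha\varphi(x)\big)=(1-\alpha)\|g(x)\|^2+2(u-\alpha)g(x)^\top z+(\kappa-\alpha)\|z\|^2 .
\]
This is nonnegative if $\alpha\le\kappa$ and $(u-\alpha)^2\le(1-\alpha)(\kappa-\alpha)$. In the general and acute cases, $u=\kappa=\alpha$. In the obtuse case, $0.00849^2<0.127\cdot0.0006$. Lemma~\ref{lem:prox} completes the proof.
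\end{proof}

For affine $F$ and obtuse $C$, Proposition~\ref{prop:convex}(a) turns this into a global guarantee with $0.873$ in place of the factor $1/3$ in \cite{ZC}.

\begin{remark}[Optimality]
Suppose that a polynomial-time algorithm returns $x$ and a sampler for $\mu$ with some ratio $\alpha$. Take $\X$ to be a point, $F=\frac12C\mathbf 1$, and scale $C$ so that $\varphi\ge1$. For a small constant $\epsilon$, the best of several samples approximates $\max_s\|Cs\|^2$ within any prescribed factor below $\alpha$, with high probability. By \cite[Theorem 1.3]{BRS}, this is NP-hard for every constant factor above $2/\pi$. Hence $\alpha\le2/\pi$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The signed edge-vertex incidence matrix of a graph is obtuse, and the same problem is then Max-Cut. So for obtuse matrices $\alpha\le0.8786$, assuming in addition the Unique Games Conjecture \cite{KKMO,MOO}. The preprint \cite{OAI} obtains this Max-Cut hardness without the conjecture.
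\end{remark}

\section{Nonconvex \ref{eq:SMM}}\label{sec:smm}

\subsection{Attainable Ratios}
Two roundings known from mechanism design \cite{Dughmi,SS} fit Definition~\ref{def:round}.

\begin{proposition}\label{prop:budget}
Problem \ref{eq:SMM} has a concave rounding, over a simplex with at most $2n$ vertices, with ratio $1/\lceil\sqrt n\,\rceil$. The ratio is $1-1/e$ for an explicit coverage function $\Theta(x,S)=\sum_i\omega_i(x)\,1[S\cap E_i\ne\emptyset]$ with $\omega_i\ge0$.
\end{proposition}

\begin{proof}
In both cases let $G(x,w)=\E_{\mu_w}\Theta(x,S)$. For the first claim, let $\mu_w$ range over the distributions on the singletons and the parts of a fixed partition of $[n]$ into $\lceil n/k\rceil$ feasible sets. Subadditivity and monotonicity give the ratio $\max\{1/k,1/\lceil n/k\rceil\}$.

For the second claim, let $w$ be a distribution on $[n]$ and let $S$ consist of $k$ independent samples from it. Then $G=\sum_i\omega_i(x)(1-(1-w(E_i))^k)$ is concave in $w$. Taking $w$ uniform on an optimal set gives $G\ge(1-(1-1/k)^k)\varphi(x)$.
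\end{proof}

The rest of the section shows that a polynomial loss is necessary in general. The instance has a clock coordinate $\theta$. As $\theta$ advances, the value of every set decays, with two exceptions. Once per period a small function is added, and in each of many rounds the value is raised on hidden random sets. The hidden increments compound and keep $\varphi$ large.

An algorithm that has learned a hidden set could mix it with a decaying set and cancel the derivative in $\theta$. To prevent this, each increment is multiplied by a weight that depends on further coordinates. All weights can be decreased at once, so such a mixture is not stationary. Switching all of them off, however, requires learning exponentially many random directions in a fixed order.

Throughout, $T$ is a large integer and $O(\cdot)$ hides absolute constants. We fix a nondecreasing $C^\infty$ function $\sigma:\R\to[0,1]$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. Since $\sigma\ge0$ and $\sigma''$ is bounded,
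\begin{equation}\label{eq:sqrt}
\sigma'=O(\sqrt\sigma).
\end{equation}

\subsection{Hidden Increments}
For a constant $c_0\in(0,1/8]$ and integers $j\ge0$, put
\[
s_j=2^jT^2,\qquad \psi_j(s)=(1+c_0)^j\frac{s}{\sqrt{s+s_j}} .
\]
For $S,U,A\subseteq[n]$, write $s=|S\cap U|$ and $a=|S\cap U\cap A|$, and define
\[
\beta_j(S;U,A)=4c_0\,\psi_j(s)\,\sigma(s/s_j-1)\,\sigma(12a/s-8),
\]
with $\beta_j=0$ if $s=0$. Note that $0\le\beta_j\le\psi_j(s)\le(1+c_0)^j\sqrt s$.

\begin{lemma}\label{lem:ladder}
There is an absolute constant $c_0\in(0,1/8]$ for which the following hold.
\begin{enumerate}
\item[(a)] For $w\in[0,1]$, the function $S\mapsto\psi_j(|S\cap U|)+w\beta_j(S;U,A)$ is monotone and submodular.
\item[(b)] $\psi_{j+1}(|S\cap U\cap A|)\le\psi_j(|S\cap U|)+\frac14\beta_j(S;U,A)$ for all $S$.
\item[(c)] For fixed $S,U$ and a uniformly random $A\subseteq[n]$, we have $\Pr[\beta_j(S;U,A)\ne0]\le e^{-T^2/18}$.
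\end{enumerate}
\end{lemma}

\begin{proof}
(a) View the function as a smooth function of the nonnegative variables $a$ and $s-a$. It suffices that its first partial derivatives be nonnegative and all its second partial derivatives nonpositive. We have
\[
\frac{s\psi_j'(s)}{\psi_j(s)}=\frac{s+2s_j}{2(s+s_j)},\qquad -\frac{s^2\psi_j''(s)}{\psi_j(s)}=\frac{s(s+4s_j)}{4(s+s_j)^2}.
\]
For $s\le s_j$, the term $\beta_j$ vanishes and the claim is clear. For $s\ge s_j$, both ratios lie in $[1/4,1]$. By the product rule, the first and second partial derivatives of $\beta_j$ are $O(c_0\psi_j(s)/s)$ and $O(c_0\psi_j(s)/s^2)$, respectively. So the signs are as required when $c_0$ is small.

(b) If $s\ge2s_j$ and $a\ge3s/4$, the right side is $(1+c_0)\psi_j(s)\ge\psi_{j+1}(a)$. In the other cases we claim that $\psi_{j+1}(a)\le(1+c_0)\sqrt{3/4}\,\psi_j(s)$, which is at most $\psi_j(s)$. For $a\le3s/4$, this holds because $\psi_j(s)/\sqrt s$ is increasing. For $s\le2s_j$, it holds because $(s+s_j)/(s+2s_j)\le3/4$.

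(c) The event requires $s\ge T^2$ and $a\ge2s/3$. Hoeffding's inequality bounds its probability by $e^{-s/18}$.
\end{proof}

\subsection{Weights on a Binary Tree}
Take the complete binary tree of depth $T$. By a \emph{node} we mean a vertex other than the root. Number the nodes $1,\dots,N$, where $N=2^{T+1}-2$, in depth-first order, with parents before children and left before right. Write $|v|$ for the depth of $v$, and $u\prec v$ if the node $u$ is a proper ancestor of $v$. The sibling of a left child $u$ is denoted by $u^+$. The \emph{color} $\chi(v)$ records $|v|$ and whether $v$ is a left or a right child, so there are $2T$ colors.

For $z\in\R^N$, define
\begin{align}
h(s)&=\Big(\frac34-\frac{\arctan s}{2\pi}\Big)\big(1-\sigma(s-T-1)\big),\nonumber\\
W_v(z)&=h(z_v)\ \prod_{u\prec v}\sigma(z_u-|v|)\prod_{\substack{u\prec v\\ u\text{ a left child}}}\big(1-\sigma(z_{u^+}-1)\big)\ \in[0,1].\label{eq:W}
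\end{align}
We have $h(s)\ge1/2$ for $s\le T+1$, $h(s)=0$ for $s\ge T+2$, and $h'(s)\le-h(s)/(2\pi(1+s^2))$. Call $v$ \emph{active} at $z$ if $W_v(z)>0$. If $v$ is inactive, all derivatives of $W_v$ vanish at $z$.

\begin{lemma}\label{lem:tree}
For every $z\in\R^N$, the following hold.
\begin{enumerate}
\item[(a)] At most one node of each color is active.
\item[(b)] If $i\in[N]$ and $z_u\le1$ for all $u\ge i$, then $W_v(z)\ge1/2$ for some $v\le i$.
\item[(c)] There is $d\ge\mathbf 0$, supported on the active nodes, with $d_v=O(T^{24})(1+z_v^2)$ and
\[
\ip{\nabla W_v(z)}{d}\le-T^6W_v(z)+T^{-6}\qquad\text{for all }v.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two nodes $v<v'$ of the same color have different parents. So there is a left child $u\prec v$ with $u^+\prec v'$. If $v$ is active, then $z_{u^+}<2$. If $v'$ is active, then $z_{u^+}>|v'|\ge2$.

(b) Walk down from the root, moving to the right child if its coordinate exceeds $1$ and to the left child otherwise. Stop at the first node whose coordinate is at most $T+1$, or at a leaf. If the parent of a node $v$ lies on the walk and is not its last vertex, both products in \eqref{eq:W} equal $1$.

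Suppose that the walk stops at $v$ with $z_v\le T+1$. Then $W_v\ge1/2$. If $v$ is a right child, then $z_v>1$, so $v<i$. If $v$ is a left child, then either $v=1$, or its parent is $v-1$ and has coordinate above $1$. In both cases $v\le i$.

Otherwise the walk ends at a leaf $u$ with $z_u>T+1$, so $u<i\le N$. The node $v=u+1\le i$ is the sibling of the last left child on the walk. Hence $z_v\le1$ and $W_v\ge1/2$.

(c) Call an active node $v$ \emph{open} if $z_u\ge|v|+1$ for all $u\prec v$. If $u'\prec v$ are both active, then $u'$ is open, because $z_u>|v|\ge|u'|+1$ for all $u\prec u'$. For active $v$, put $d_v=2\pi(1+z_v^2)\lambda_v$, where $\lambda_v=T^6$ if $v$ is open and $\lambda_v=\lambda$ otherwise. The number $\lambda$ is chosen below.

Differentiate \eqref{eq:W} along $d$ for an active $v$. The factor $h$ contributes at most $-\lambda_vW_v$, and the last product contributes at most $0$. If $v$ is open, the middle product contributes $0$ and we are done.

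If $v$ is not open, each active $u\prec v$ is open and has $0<z_u<T+2$, so $d_u=O(T^8)$. By \eqref{eq:sqrt}, $\partial W_v/\partial z_u=O(\sqrt{W_v})$. The middle product therefore contributes at most $KT^9\sqrt{W_v}$ for an absolute constant $K$. With $\lambda=T^6+K^2T^{24}$, we obtain $-\lambda W_v+KT^9\sqrt{W_v}\le-T^6W_v+T^{-6}$.
\end{proof}

\subsection{The Hard Instance}
Set
\[
J=\Big\lceil\frac{6\ln T}{\ln(1+c_0)}\Big\rceil,\qquad k=s_J,\qquad R=2TJ,\qquad Q=2TR+1,\qquad P=4R+4 .
\]
Then $T^6\le(1+c_0)^J\le2T^6$, and both $2^J$ and $k$ are $T^{O(1)}$. Assume that $n\ge2^{J+1}k$. Let $\mathbb B$ be the ball of radius $\rho=T^{19}$ about the origin in dimension $T^{144}$.

For each node $v$, draw independently a uniformly random subset $A_v\subseteq[n]$ and a uniformly random unit vector $p_v$ in that dimension. Hiding coordinates by random directions is standard in oracle lower bounds; see, e.g., \cite{CDHS}. Let $\mathcal E$ be the event that $|\ip{p_u}{p_v}|\le T^{-71}$ for all $u\ne v$ and that any $J$ of the sets $A_v$ have at least $k$ common elements. This event consists of $e^{O(T\ln T)}$ conditions. By concentration on the sphere and the Chernoff bound, each fails with probability at most $2e^{-T^2/4}$. Thus $\Pr[\mathcal E]=1-o(1)$.

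For $\xi\in\mathbb B$, put $z_v(\xi)=\ip{p_v}{\xi}$ and write $W_v(\xi)$ for $W_v(z(\xi))$. For $q\in[Q]$, define
\[
\sigma_q(w)=\sigma(4Qw-Q-q+1),\qquad \pi^q_v(\xi)=\sigma_q(W_v(\xi))\prod_{u<v}\big(1-\sigma_q(W_u(\xi))\big).
\]
The function $\sigma_q$ rises from $0$ to $1$ on an open interval $I_q$, and these intervals are disjoint subsets of $[1/4,1/2]$. So $\pi^q$ is a smoothed choice of the first node whose weight lies above $I_q$. In particular $\sum_v\pi_v^q\le1$.

Fix $\boldsymbol\xi=(\xi_1,\dots,\xi_R)\in\mathbb B^R$. For each $q\in[Q]$ and each color $\chi$, consider a Markov chain on states $(j,U)$ that starts at $(0,[n])$. In round $t\in[R]$, if $j<J$, it moves to $(j+1,U\cap A_v)$ with probability $\pi^q_v(\xi_t)$ for each node $v$ of color $\chi$. Otherwise it stays where it is. Let $\E^{q,\chi}_t$ denote the expectation over its state after $t$ rounds. Define the set functions
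\begin{align*}
H_{2t+1}(S)&=\sum_{q,\chi}\E^{q,\chi}_t\,\psi_j(|S\cap U|), &&0\le t\le R,\\
B_{t,v}(S)&=\sum_q\E^{q,\chi(v)}_{t-1}\big[1[j<J]\,\beta_j(S;U,A_v)\big], &&1\le t\le R,\\
H_{2t}(S)&=H_{2t-1}(S)+\sum_vW_v(\xi_t)B_{t,v}(S), &&1\le t\le R.
\end{align*}
Note that $H_{2t-1}$ and $B_{t,v}$ depend only on $\xi_1,\dots,\xi_{t-1}$. Put $H_0=H_P=0$, and $H_i=H_{2R+1}$ for $2R+1<i<P$. For $\theta\in[i,i+1]$ with $0\le i<P$, let
\[
H(\theta,\boldsymbol\xi,S)=e^{-\theta/P}\Big[\big(1-\sigma(\theta-i)\big)H_i(S)+\sigma(\theta-i)H_{i+1}(S)\Big].
\]
Extend $H$ to $\theta\in\R$ with period $P$; the extension is $C^\infty$. The instance runs two copies half a period apart:
\begin{equation}\label{eq:inst}
\Theta(x,S)=H(\theta,\boldsymbol\xi,S)+H(\theta+P/2,\boldsymbol\xi',S),\qquad x=(\theta,\boldsymbol\xi,\boldsymbol\xi')\in\X:=\R\times\mathbb B^{2R}.
\end{equation}
We call the $2R$ components of $x$ in $\mathbb B$ its \emph{registers}.

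\begin{lemma}\label{lem:basic}
Each $\Theta(x,\cdot)$ is nonnegative, monotone and submodular, and $H_{2t+1}\le H_{2t}$ for $t\in[R]$. For all $S\subseteq[n]$, the value, gradient and Hessian of $\Theta(\cdot,S)$ are bounded in norm by $T^{O(1)}\sqrt n$.
\end{lemma}

\begin{proof}
Fix $q,\chi$ and a state $(j,U)$ before round $t$. If $j=J$ or no node of color $\chi$ is active at $\xi_t$, this state contributes $\psi_j(|S\cap U|)$ to both $H_{2t}$ and $H_{2t+1}$. Otherwise, by Lemma~\ref{lem:tree}(a), exactly one such node $v$ is active. The contribution to $H_{2t}$ is then $\psi_j+W_v\beta_j$, which is monotone and submodular by Lemma~\ref{lem:ladder}(a). By Lemma~\ref{lem:ladder}(b), the contribution to $H_{2t+1}$ is at most $\psi_j+\frac14\pi_v^q\beta_j$. Since $\pi_v^q>0$ implies $W_v>1/4$, this is at most $\psi_j+W_v\beta_j$. The first sentence of the lemma follows.

At most $2T$ weights are active in each register, and each is a product of at most $2T$ factors with bounded derivatives. Hence every row of a transition matrix has first and second directional derivatives of $\ell_1$-norm $T^{O(1)}$. The law of the state is obtained from a product of at most $R$ stochastic matrices, so it obeys the same kind of bound. All the set functions being averaged are $O(T^6\sqrt n)$, and the second sentence follows.
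\end{proof}

The next lemma gives one direction that decreases all feasible sets of large value simultaneously.

\begin{lemma}\label{lem:descent}
Assume $\mathcal E$. For every $x\in\X$, there is a vector $\Delta$ in the tangent cone of $\X$ at $x$ with $\|\Delta\|=O(T^{63})$ and
\[
\ip{\nabla_x\Theta(x,S)}{\Delta}\le-\frac{\Theta(x,S)}{P}+O(TQ\sqrt k)\qquad\text{whenever }|S|\le k .
\]
\end{lemma}

\begin{proof}
\textbf{One register.} Let $\xi\in\mathbb B$ and $z=z(\xi)$, and take $d$ from Lemma~\ref{lem:tree}(c). Put
\[
\Delta_\xi=\sum_vd_vp_v-\kappa\xi,\qquad \kappa=\max\{0,\ip dz\}/\rho^2 .
\]
If $\|\xi\|=\rho$, then $\ip{\Delta_\xi}{\xi}\le0$, so $\Delta_\xi$ lies in the tangent cone of $\mathbb B$. There are at most $2T$ active nodes, and they satisfy $-\rho\le z_v<T+2$. Hence
\[
\|d\|_1=O(T^{63}),\qquad \ip dz\le O(T^{28}),\qquad \kappa=O(T^{-10}),\qquad \|\Delta_\xi\|=O(T^{63}).
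\]
By $\mathcal E$, we have $\ip{p_u}{\Delta_\xi}=d_u-\kappa z_u+O(T^{-8})$ for every node $u$.

Each $W_v$ depends on at most $2T$ coordinates and has bounded partial derivatives. The quantity $-z_u\,\partial W_v/\partial z_u$ is nonpositive for $z_u\le0$, zero for $z_u\ge T+2$, and $O(T)$ in between. So $-\kappa\ip{z}{\nabla W_v(z)}\le O(T^{-8})$. For large $T$, Lemma~\ref{lem:tree}(c) therefore gives
\begin{equation}\label{eq:reg}
\ip{\nabla_\xi W_v(\xi)}{\Delta_\xi}\le-T^6W_v(\xi)+2T^{-6}.
\end{equation}

\textbf{The full direction.} Let the $\theta$-component of $\Delta$ be $1$. The two copies in \eqref{eq:inst} have separate registers, so we treat them separately. Suppose that the clock of a copy is $\theta\in[i,i+1)$ modulo $P$. If $i=2t-1$ for some $t\in[R]$, let $\Delta$ equal $\Delta_{\xi_t}$ on its register $t$. All its other register components are zero.

The factor $e^{-\theta/P}$ contributes $-H/P$ to the derivative of $H$ along $\Delta$. It remains to bound the derivative of the bracket by $O(TQ\sqrt k)$. Below, $\sigma$ and $\sigma'$ are evaluated at $\theta-i$.

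If $i=0$, the derivative is $\sigma'H_1(S)=2TQ\sigma'\psi_0(|S|)=O(TQ\sqrt k)$.

If $i=2t-1$ with $t\in[R]$, the bracket is $H_{2t-1}+\sigma\sum_vW_v(\xi_t)B_{t,v}$. By \eqref{eq:reg}, its derivative is at most
\[
\sum_{v\text{ active}}B_{t,v}(S)\Big[(\sigma'-T^6\sigma)W_v(\xi_t)+2T^{-6}\Big].
\]
By \eqref{eq:sqrt}, $\sigma'-T^6\sigma\le O(T^{-6})$. The sum has at most $2T$ terms, and $B_{t,v}(S)\le2QT^6\sqrt k$. So it is at most $O(TQ\sqrt k)$.

In all other cases the derivative is $\sigma'(H_{i+1}-H_i)\le0$, by Lemma~\ref{lem:basic} and the definition of $H_i$ for $i>2R+1$.
\end{proof}

In contrast, the worst case stays large unless some register is correlated with the last direction $p_N$.

\begin{lemma}\label{lem:high}
Assume $\mathcal E$. If $z_N(\xi)\le1$ for every register $\xi$ of $x$, then $\varphi(x)\ge T^6\sqrt k/4$.
\end{lemma}

\begin{proof}
The interval $[2R+1,P-1]$ has length $P/2$, so it contains the clock of one of the two copies, modulo $P$. For this copy, $H\ge e^{-1}H_{2R+1}$. Its $R$ registers have at most $2TR<Q$ nonzero weights in total. Hence some interval $I_q$ contains none of them.

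By Lemma~\ref{lem:tree}(b) with $i=N$, each register has a weight of at least $1/2$. So in every round $t$, exactly one node has $\pi^q_v(\xi_t)=1$, and all others have $\pi_v^q(\xi_t)=0$. As $R=2TJ$, some color $\chi$ is chosen in at least $J$ rounds. The chain indexed by $(q,\chi)$ is deterministic and ends in a state $(J,U)$, where $|U|\ge k$ by $\mathcal E$. Any $k$-element set $S\subseteq U$ satisfies
\[
\Theta(x,S)\ge e^{-1}\psi_J(k)=e^{-1}(1+c_0)^J\sqrt{k/2}\ge T^6\sqrt k/4 .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}
We now show that each evaluation reveals at most one more node.

\begin{lemma}\label{lem:hide}
Let $\hat x\in\X$ be the output of a randomized algorithm that makes at most $2^T$ evaluations of \eqref{eq:inst}. With probability $1-o(1)$, every register $\xi$ of $\hat x$ satisfies $z_N(\xi)\le1$.
\end{lemma}

\begin{proof}
Let $\Theta^{(i)}$ be defined as in \eqref{eq:inst}, but with $p_v=\mathbf 0$ and $A_v=\emptyset$ for all $v>i$. Let $\mathcal U_i$ consist of $[n]$ and the intersections of at most $J$ of the sets $A_1,\dots,A_i$. For $i\in[N]$, call $(x,S)$ \emph{$i$-typical} if
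\begin{enumerate}
\item[(T1)] $z_u(\xi)\le1$ for all $u\ge i$ and all registers $\xi$ of $x$;
\item[(T2)] $\beta_j(S;U,A_v)=0$ for all $j<J$, $U\in\mathcal U_i$ and $v>i$.
\end{enumerate}

We claim that $\Theta$ and $\Theta^{(i)}$ have the same value and gradient at an $i$-typical pair. For $v\le i$, the weight $W_v$ involves a node $u>i$ only through a factor $1-\sigma(z_u-1)$. By (T1), this factor has value $1$ and derivative $0$ in both instances. So for $v\le i$, the functions $W_v$ and $\pi^q_v$ have the same values and gradients in both instances.

By Lemma~\ref{lem:tree}(b), each register has a node $v\le i$ with $W_v\ge1/2$. Every $\pi^q_u$ with $u>i$ contains the factor $1-\sigma_q(W_v)$, and therefore vanishes together with its gradient. It follows that the laws of all the chains, and their gradients, agree in the two instances and are supported on states with $U\in\mathcal U_i$. For $v>i$, the number $B_{t,v}(S)$ and its gradient then vanish in $\Theta$ by (T2), and in $\Theta^{(i)}$ because $A_v=\emptyset$. This proves the claim.

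Now simulate the algorithm, answering its $i$-th query with $\Theta^{(i)}$. Treat $(\hat x,\emptyset)$ as one more query, and note that $2^T+1\le N$. In the simulation, the $i$-th query depends only on the random coins of the algorithm and on $(p_v,A_v)_{v<i}$. By concentration on the sphere and Lemma~\ref{lem:ladder}(c), each single condition in (T1) and (T2) fails for this query with probability at most $e^{-T^2/18}$. There are $e^{O(T\ln T)}$ conditions over all queries. So with probability $1-o(1)$, the $i$-th query is $i$-typical for every $i$. In that case the simulation coincides with the true run, by the claim and induction on $i$. Condition (T1) for the last query gives the result.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $n$. There exist $k\le n$, $m\le n$, a closed convex set $\X\subseteq\R^m$, a number $\eta\ge1/n$, and a distribution over instances of \ref{eq:SMM} with $0\le\Theta\le1$ and $L=\ell=1$, with these properties.
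\begin{enumerate}
\item[(a)] In every instance, each pair $(x,\mu)$ satisfying \eqref{eq:S2} with $\epsilon=1/n$ has $\E_\mu\Theta(x,S)\le\eta/2$. In particular, every stationary point of $\varphi$ has value below $\eta$.
\item[(b)] Every randomized algorithm that makes at most $2^{n^c}$ evaluations outputs, with probability $1-o(1)$, a point $\hat x$ with $\varphi(\hat x)\ge2n^c\eta$.
\end{enumerate}
For $\alpha=n^{-c}$ and $\epsilon=1/n$, such a point $\hat x$ violates \eqref{eq:weak}. Hence it belongs to no $(\alpha,\epsilon)$-stationary pair.
\end{theorem}

\begin{proof}
Let $T=\lceil n^c\rceil$, and condition the instance \eqref{eq:inst} on $\mathcal E$. By Lemma~\ref{lem:basic}, there is an absolute constant $c_1$ such that dividing $\Theta$ by $K_0=T^{c_1}\sqrt n$ gives values in $[0,1]$ and $L=\ell=1$. Put $\eta=T^5\sqrt k/(8K_0)$. All the parameters of the construction other than $n$ and $N$ are $T^{O(1)}$. So for small $c$ and large $n$, we have
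\[
n\ge2^{J+1}k,\qquad m\le n,\qquad \eta\ge1/n,\qquad K_0T^{64}\le n .
\]

Suppose that $(x,\mu)$ satisfies \eqref{eq:S2} with $\epsilon=1/n$ for $\Theta/K_0$. Take $\Delta$ from Lemma~\ref{lem:descent}. Since $\Delta$ is in the tangent cone,
\[
-1\le-\frac{K_0\|\Delta\|}{n}\le\ip{\E_\mu\nabla_x\Theta(x,S)}{\Delta}\le-\frac{\E_\mu\Theta(x,S)}P+O(TQ\sqrt k).
\]
Therefore $\E_\mu\Theta(x,S)=O(PTQ\sqrt k)=O(T^4\ln^2T\,\sqrt k)$. For large $T$ this is at most $K_0\eta/2$, which proves (a).

Conditioning on $\mathcal E$ changes probabilities by $o(1)$. By Lemmas~\ref{lem:hide} and~\ref{lem:high}, the scaled value at the output is at least $T^6\sqrt k/(4K_0)=2T\eta$ with probability $1-o(1)$. This proves (b). Finally, $n^{-c}\varphi(\hat x)\ge2\eta>V_{1/n}+1/n$.
\end{proof}

\begin{remark}[The Source of the Hardness]
Each of the two optimization problems is easy by itself in these instances. At every $x$, the greedy algorithm solves the inner problem within $1-1/e$. The function $\varphi$ has no stationary point of large value, so with exact inner maximization, Algorithm~\ref{alg:prox} over all distributions on $\Y$ reaches $\varphi<\eta$ in polynomially many iterations. Theorem~\ref{thm:lower} says that the constant loss in the inner problem becomes a polynomial loss in the minimax problem. By Proposition~\ref{prop:convex}, this cannot happen under convexity.
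\end{remark}

\section{Conclusion}\label{sec:conclusion}
This paper studies which guarantees for a binary adversary survive when the outer problem is nonconvex. For \ref{eq:BRLS}, roundings with an exactly linear mean preserve the optimal ratio $2/\pi$ for all smooth nonlinear residuals, and give the ratio $0.873$ for obtuse matrices. Submodularity alone does not suffice: for \ref{eq:SMM}, the best ratio attainable with polynomially many evaluations falls from $1-1/e$ to $n^{-\Theta(1)}$.

Three questions remain. We have not determined the exponent, which lies between the small constant $c$ and $1/2$. The hard instances are periodic in one unbounded coordinate, and we do not know whether the same lower bound holds on a compact convex set. Finally, for a general nonnegative submodular adversary on the whole cube, the uniform distribution is a concave rounding with ratio $1/4$, while no efficient algorithm can produce a distribution with a constant ratio above $1/2$ \cite{FMV}. The optimal ratio in that setting is open.

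\end{document}
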